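# Additive resonances and the limits of Gaussian approximation for the short-time Fourier transform under nonstationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely the short-time Fourier transform (STFT) of $n$ noise samples can be coupled with that of a Gaussian process, in Euclidean norm over $d$ frequencies and uniformly over interior times. The window has half-length $m$, the frequencies are $1/m$-separated, and $d\le cm/\log m$. The noise is a smooth, short-range dependent function of Gaussian innovations, with derivatives having all moments and with nondegenerate covariance. It may be arbitrarily nonstationary. For every grid, the worst-case error is $\sqrt{R_3/m}$ up to a factor $n^{o(1)}$, where $R_3$ is the largest number of signed triples of grid frequencies with nearly the same sum. Equally spaced grids therefore stop at about $m^{1/2}$ frequencies, explicit Sidon-type grids reach about $m^{2/3}$, and no grid goes further. If the noise also has a white Gaussian component and third moments of bounded variation in time, the limit over all grids is $m^{3/4}$. In particular, the approximation for nearly $n^{1/3}$ arbitrary frequencies stated by Wu and Zhou for $m\asymp\sqrt n$ fails for i.i.d. noise on an equally spaced grid. In our nonstationary class it holds on suitable grids, and its exponent $1/3$ cannot be improved.

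## 1. Introduction

A bootstrap for a time-frequency representation usually replaces the unknown noise by a Gaussian process with the same covariance. For a nonlinear representation such as the synchrosqueezing transform (SST), justifying this replacement is delicate, because each output value combines many frequencies of the STFT. One way to treat all Lipschitz functions of a column of the STFT at once is to couple the two columns in Euclidean norm. It is then important to know how many frequencies such a coupling can hold.

Wu and Zhou [18] take this route in their uncertainty quantification for SST. For a window of half-length $m\asymp\sqrt n$, and for noise with light tails and short memory, their Theorem 6.2 asserts an error of about $d^{3/4}n^{-1/4}$ for any $d$ frequencies. This would allow $d$ to approach $n^{1/3}$. Earlier joint limit theorems concern a fixed number of frequencies [3, 19]. A single column is a normalized sum of $2m+1$ vectors of dimension of order $d$. For such sums, general Wasserstein bounds give $d/\sqrt m$ up to logarithms; see [5, 7] for independent summands and [13], which improves [14], for time series. This order cannot be improved for general vectors [20]. Bonis [2] obtains the third moment tensor as the leading term of an upper bound, with a remainder that is negligible in fixed dimension. We know of no earlier bound that is sharp for each frequency grid. Three difficulties arise.

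The first is to identify the obstruction. Cumulants of Fourier transforms of a stationary series concentrate on frequencies that sum to zero [3], which is the basis of bispectral tests of Gaussianity [11]. Nonstationary noise can move this resonance to any frequency $\xi$, by letting its skewness oscillate at $\xi$. We turn the number of resonant tuples into a lower bound for every coupling.

The second is to show that nothing else obstructs the coupling when $d\gg\sqrt m$. Bounds that use only the lengths of the summands cannot distinguish one grid from another. We use the Gaussian interpolation of [16, 12], the higher-order Stein kernels of Fathi [8], and the iterated covariance operators of Nourdin and Peccati [15]. The key step is a large sieve estimate that bounds these random kernels by resonance counts, one time lag at a time. Transporting a band-limited projection of the whole record gives a single coupling for all windows.

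The third is to find grids with few resonances at every $\xi$. Unions of parabolas over a finite field, known from the theory of Sidon sets [6, 4], achieve the minimum up to a constant.

Our contributions are the following. First, we prove lower bounds for every separated grid with $d\le cm/\log m$, against every Gaussian approximation (Theorem 4.1). They show that [18, Theorem 6.2] is false as stated. Second, for smooth nonstationary noise with nondegenerate covariance, we prove an upper bound that matches on every such grid, up to $n^{o(1)}$ when all moments are available (Theorem 4.2). Third, for noise with a white Gaussian component and slowly varying third moments, we show that triple resonances can be avoided and that quadruples then set the limit (Theorem 4.3). For $m\asymp\sqrt n$ the resulting thresholds are $n^{1/4}$, $n^{1/3}$ and $n^{3/8}$ (Corollary 4.4).

*Notation:* We write $\mathbf e(x)=e^{2\pi\mathsf ix}$ and $\mathbb T=\mathbb R/\mathbb Z$, and $|x|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z$. The Euclidean norm of a vector or tensor is $|\cdot|$, the operator norm is $\|\cdot\|_{\rm op}$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Positive constants $c,C$ may change between lines. They never depend on $n$, $m$, $d$ or the grid.

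## 2. Mathematical model

The noise is a centered random vector $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ with covariance $\Sigma$. Its law may depend on $n$. We call $\hat\epsilon\sim N(0,\Sigma)$ its Gaussian companion.

### 2.1. Smooth nonstationary noise

Let $g=(g_i)_{i\in\mathbb Z}$ be independent standard Gaussian vectors, and let $\nabla$ denote the gradient in $g$.

**Assumption 2.1.** We have $\epsilon_i=\sum_{k\ge1}\epsilon_{i,k}$, where $\epsilon_{i,k}$ is a centered, weakly differentiable function of $(g_{i-k+1},\dots,g_i)$, and
$$\sum_{k\ge1}k^3\vartheta_k\le B,\qquad \vartheta_k:=\max_i\|\nabla\epsilon_{i,k}\|_p .$$

**Assumption 2.2.** We have $\Sigma\succeq\kappa I$ for a constant $\kappa>0$.

No regularity in $i$ is required. The Gaussian Poincaré inequality in $L^p$ gives $\|\epsilon_{i,k}\|_p\le C\vartheta_k$, so the physical dependence measure at lag $k$ is $O(k^{-3})$. Assumption 2.1 thus describes a subclass of the noise model of [18]. Assumption 2.2 is the uniform positive definiteness that [18] requires for its bootstrap.

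*Example.* Assumption 2.1 holds for $\epsilon_i=\sum_{k\ge0}b_{i,k}G_{i,k}(g_{i-k})$ when $|b_{i,k}|\le C(k+1)^{-5}$ and the $G_{i,k}$ are centered with derivatives bounded in $L^p$. This covers uniform, exponential and lognormal innovations. It also holds for nonlinear functions of boundedly many consecutive innovations whose gradients are bounded in $L^p$.

### 2.2. Noise with slowly varying third moments

Put $M(i,j,k)=\mathbb E\epsilon_i\epsilon_j\epsilon_k$. Entries of tensors are set to zero when an index lies outside $\{1,\dots,n\}$.

**Assumption 2.3.** We have $\epsilon=\epsilon'+\sqrt\kappa\,z$ for a constant $\kappa>0$, where $\epsilon'$ satisfies Assumption 2.1 and $z\sim N(0,I)$ is independent of $g$. Moreover,
$$\sum_{s,t\in\mathbb Z}\ \sum_{i\in\mathbb Z}\big|M(i+1,i+1+s,i+1+t)-M(i,i+s,i+t)\big|\le B. \tag{1}$$

Appending $z_i$ to $g_i$ shows that Assumption 2.3 implies Assumptions 2.1 and 2.2. After enlarging $B$, condition (1) holds for stationary $\epsilon'$, by Lemma SI.2. It also holds for finitely dependent, piecewise locally stationary noise whose filter is piecewise Lipschitz in rescaled time, with values in $L^3$.

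## 3. Algorithm

### 3.1. Discrete STFT and the coupling error

Fix a nonzero smooth window $\mathsf h\ge0$ supported on $[-1,1]$. Let $n\ge2m+1$ and $\mathcal I=\{m+1,\dots,n-m\}$. For $l\in\mathcal I$ and $w\in\{\mathsf h,\mathsf h'\}$, put
$$V_x^{(w)}(l,\eta)=\frac1{\sqrt m}\sum_{|j|\le m}x_{l+j}\,w(j/m)\,\mathbf e(-j\eta).$$
A grid is a set $\Lambda=\{\eta_1,\dots,\eta_d\}\subset(0,1/2)$. As in [18], the column $\mathbf V_l(x)\in\mathbb C^{2d}$ lists $V_x^{(w)}(l,\eta_k)$ for all $k$ and both windows. We study
$$\mathcal E(\epsilon,\Lambda):=\inf\Big\|\max_{l\in\mathcal I}|\mathbf V_l(\epsilon)-\mathbf V_l(\hat\epsilon)|\Big\|_2,$$
where the infimum runs over all couplings of $\epsilon$ and $\hat\epsilon$.

### 3.2. Resonances of a grid

Let $\Lambda_\pm=\Lambda\cup(-\Lambda)\subset\mathbb T$. The grid is *separated* if distinct points of $\Lambda_\pm$ are at least $1/m$ apart, which is the resolution of the window. For $r\in\{3,4\}$ define
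$$N_r(\xi)=\#\Big\{(\lambda_1,\dots,\lambda_r)\in\Lambda_\pm^r:\ |\lambda_1+\dots+\lambda_r-\xi|_{\mathbb T}\le\frac1{8m}\Big\},\qquad R_r=\max_{\xi\in\mathbb T}N_r(\xi).$$

### 3.3. Parabola grids

Let $m$ be large and $d\le m/100$. Choose a prime $\rho$ with $m/40\le\rho^2\le m/10$, and set $L=\lceil d/(\rho-1)\rceil$, so that $L<\rho/2$. A *parabola grid* consists of any $d$ of the distinct numbers
$$\frac15+\frac{x+\rho\,(\alpha x^2\bmod\rho)}{m},\qquad 1\le x\le\rho-1,\quad 1\le\alpha\le L. \tag{2}$$
It is separated and lies in $[1/5,3/10]$. The next lemma, proved in Section SI.1, places equally spaced grids and parabola grids at opposite extremes.

**Lemma 3.1.** Let $\Lambda$ be separated and $r\in\{3,4\}$.

(a) We have $c(d^{r-2}+d^r/m)\le R_r\le(2d)^{r-1}$ and $R_4\le5N_4(0)$.

(b) If $\Lambda$ is equally spaced, then $R_r\ge d^{r-1}/r$. If $\eta_k=k\eta_1$, then also $N_3(0)\ge d(d-1)/2$.

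(c) If $\Lambda$ is a parabola grid, then $R_r\le C(d^{r-2}+d^r/m)$.

## 4. Theoretical support

### 4.1. A lower bound for every grid

The first theorem is proved in Section SI.2.

**Theorem 4.1.** There are constants $c_0,c,C,m_0$, depending only on $\mathsf h$, with the following property. Let $m\ge m_0$, let $\Lambda$ be separated with $d\le c_0m/\log m$, and let $l\in\mathcal I$. Let $r\in\{3,4\}$ and $\xi\in\mathbb T$ with $N_r(\xi)\ge1$. Then there is a noise $\epsilon$ with independent entries of variance one, satisfying Assumption 2.1 with $B=3$ for all $p$, such that:

(a) for every Gaussian vector $\epsilon^*\in\mathbb R^n$ and every coupling,
$$\|\mathbf V_l(\epsilon)-\mathbf V_l(\epsilon^*)\|_2\ge c\sqrt{N_r(\xi)/m^{r-2}};$$

(b) the total variation distance between the laws of $\mathbf V_l(\epsilon)$ and $\mathbf V_l(\hat\epsilon)$ is at least $1-Cm^{r-2}/N_r(\xi)$.

For $\xi=0$ the entries are i.i.d., their law depends only on $r$, and Assumption 2.3 holds with absolute constants.

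The mean and covariance of $\epsilon^*$ are arbitrary, so (a) applies to the conditional law of any Gaussian bootstrap. By Lemma 3.1(a), every such grid has error at least $c\sqrt{R_3/m}$ for some independent noise, and at least $c\sqrt{R_4}/m$ for one fixed i.i.d. noise.

*Remark.* Take $n=m^2$, $d=\lfloor n^a\rfloor$ with $0<a<1/2$, and $\eta_k=k/(3d)$. Theorem 4.1 with $r=3$ and $\xi=0$ gives $\mathcal E\ge cd\,n^{-1/4}$ for a fixed i.i.d. noise with all moments. For this noise, [18, Theorem 6.2] would give $\mathcal E\le C_\delta n^\delta d^{3/4}n^{-1/4}$ for every $\delta>0$, which is a contradiction. The proof there bounds the squared norm of a sum of $2m+1$ vectors by twice the sum of their squared norms, and so omits a factor of order $m$. Our example does not refute the SST theorems of [18], whose frequencies lie in a band of width $O(1/m)$ cycles per sample. Nor does it concern statistics based on a maximum over frequencies.

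### 4.2. The matching coupling under nonstationary noise

The next theorem is proved in Section SI.4.

**Theorem 4.2.** Suppose Assumptions 2.1 and 2.2 hold with $p\ge6$. For every separated grid and every $\delta>0$,
$$\mathcal E(\epsilon,\Lambda)\le C\,n^{3/p+\delta}\sqrt{R_3/m},$$
where $C$ depends only on $p,B,\kappa,\mathsf h,\delta$.

Suppose Assumption 2.1 holds for all $p$, with $B$ depending on $p$. For $d\le c_0m/\log m$, the two theorems then identify the worst-case error of each separated grid up to $n^{o(1)}$. It is $d/\sqrt m$ for equally spaced grids. Its minimum over all grids is
$$\sqrt{d/m}+d^{3/2}/m, \tag{3}$$
and parabola grids attain it. For $m\asymp\sqrt n$ and $d\le n^{1/3}$, (3) is at most $Cd^{3/4}n^{-1/4}$. So for this noise class and these grids, the rate asserted in [18] holds up to $n^{o(1)}$, and (3) is its sharp form.

### 4.3. Removing the triple resonances

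Under (1), only triples with sum near zero matter. A grid in $[1/5,3/10]$ has none, since every signed triple sum is at least $1/10$ from $\mathbb Z$. The proof of the following theorem is in Section SI.5.

**Theorem 4.3.** Suppose Assumption 2.3 holds with $p\ge8$. For every separated grid $\Lambda\subset[1/5,3/10]$ and every $\delta>0$,
$$\mathcal E(\epsilon,\Lambda)\le C\,n^{4/p+\delta}\sqrt{R_4}/m,$$
where $C$ depends only on $p,B,\kappa,\mathsf h,\delta$.

When all $p$ are available, this matches Theorem 4.1 with $r=4$ up to $n^{o(1)}$. The optimal rate over all grids becomes $d/m+d^2/m^{3/2}$, again attained by parabola grids.

### 4.4. How many frequencies can be coupled

Inserting Lemma 3.1 into Theorems 4.1–4.3 gives the following.

**Corollary 4.4.** Let $m\asymp\sqrt n$ and $d=\lfloor n^a\rfloor$ with $0<a<1/2$. Consider separated grids, and noise satisfying the assumptions of a row below for all $p$, with constants independent of $n$. If $a$ is less than the entry, some sequence of grids of the given type has $\mathcal E\to0$ for every such noise. If $a$ exceeds the entry, every sequence of grids of that type has $\mathcal E\to\infty$ for some such noise.

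| Noise | $\eta_k=k\eta_1$ | equally spaced, any offset | arbitrary grid |
|---|---|---|---|
| Assumptions 2.1 and 2.2 | $1/4$ | $1/4$ | $1/3$ |
| Assumption 2.3 | $1/4$ | $1/3$ | $3/8$ |

Theorem 6.2 of [18] does not assume a nondegenerate covariance. Without that assumption, no separated grid gets past $\sqrt m$ frequencies. This is proved in Section SI.2.

**Proposition 4.5.** For $m\ge m_0$ and every separated grid, there is a bounded noise with independent entries, satisfying Assumption 2.1 with $B=1$ for all $p$, such that $\mathcal E(\epsilon,\Lambda)\ge cd/\sqrt m$.

We do not know whether Theorem 4.2 extends to discrete noise, or whether the Gaussian component in Theorem 4.3 can be dropped.

## SI. Proofs

### SI.1. Proof of Lemma 3.1

(a) The mean of $N_r$ over $\mathbb T$ is $(2d)^r/(4m)$. Tuples made of cancelling pairs give $N_3(\eta_1)\ge2d$ and $N_4(0)\ge4d^2$. This proves the lower bound. By separation, $r-1$ entries of a counted tuple determine the last, which proves the upper bound.

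Partition $\mathbb T$ into $8m$ equal arcs, and let $n_J$ count the pairs in $\Lambda_\pm^2$ whose sum lies in the arc $J$. Since $\Lambda_\pm$ is symmetric, $N_4(0)\ge\sum_Jn_J^2$. For a quadruple counted by $N_4(\xi)$, the arcs containing $\lambda_1+\lambda_2$ and $-\lambda_3-\lambda_4$ differ by one of at most five shifts, which depend only on $\xi$. Cauchy–Schwarz gives $N_4(\xi)\le5\sum_Jn_J^2$.

(b) The $d^r$ tuples in $\Lambda^r$ have at most $rd$ distinct sums. If $\eta_k=k\eta_1$, each pair with $j+k\le d$ gives the triple $(\eta_j,\eta_k,-\eta_{j+k})$, whose sum is zero.

(c) We claim that an arc of length $1/(4m)$ contains the sums of at most $16L^2$ pairs with $\lambda_1\ne-\lambda_2$. Fix one of the four sign patterns. Write the two numerators in (2) as $x+\rho y$ and $x'+\rho y'$, with parameters $\alpha$ and $\alpha'$. The arc determines the integer $(x\pm x')+\rho(y\pm y')$, which leaves at most two values of $(s,t)=(x\pm x',y\pm y')$. Given $s,t,\alpha,\alpha'$, we have
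$$\alpha x^2\pm\alpha'(x-s)^2\equiv t\pmod\rho .$$
Since $0<\alpha+\alpha'<\rho$, the left side is constant in $x$ only for the minus sign with $\alpha=\alpha'$ and $s\equiv0$. That case means $\lambda_1=-\lambda_2$. In all other cases there are at most two solutions, which proves the claim.

Summing over $\lambda_3$, and adding at most $2d$ triples with $\lambda_1=-\lambda_2$, gives $R_3\le32dL^2+2d$. Finally, $R_4\le2dR_3$ and $L^2\le C(1+d^2/m)$. ∎

### SI.2. Proofs of Theorem 4.1 and Proposition 4.5: the lower bounds

We use Gallagher's form of the large sieve [9].

**Lemma SI.1.** Let $Q(\xi)=\sum_{|j|\le m}q_j\mathbf e(-j\xi)$. If a measure $\mu$ on $\mathbb T$ gives mass at most $\mu^*$ to each arc of length $1/m$, then $\int|Q|^2d\mu\le(1+4\pi)m\mu^*\sum_j|q_j|^2$.

*Proof.* On such an arc $J$ we have $\sup_J|Q|^2\le m\int_J|Q|^2+2\int_J|QQ'|$. Sum over a partition into $m$ arcs, and use Parseval's identity and $\|Q'\|_{L^2}\le2\pi m\|Q\|_{L^2}$. ∎

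For $|j|\le m$ put $h_j=\mathsf h(j/m)$ and
$$a_j=m^{-1/2}h_j\,(\cos2\pi j\eta_k,\ -\sin2\pi j\eta_k)_{k\le d}\in\mathbb R^{2d}.$$
Let $A$ be the matrix with columns $a_j$. The vector $\sum_jx_{l+j}a_j$ lists the real and imaginary parts of the $\mathsf h$-half of $\mathbf V_l(x)$. Lemma SI.1 with $\mu=\sum_k\delta_{\eta_k}$ gives the first of the bounds
$$\|A\|_{\rm op}\le C,\qquad |a_j|^2\le Cd/m,\qquad |A|^2=\sum_j|a_j|^2\ge cd, \tag{SI.1}$$
and the other two are immediate for $m\ge m_0$.

*Proof of Theorem 4.1.*

**Step 1: a large tensor.** For a complex sequence $t=(t_j)$ put $T_t=\sum_jt_ja_j^{\otimes r}$. We have
$$\langle a_j,a_{j'}\rangle=\frac{h_jh_{j'}}{2m}\sum_{\lambda\in\Lambda_\pm}\mathbf e((j-j')\lambda),$$
and therefore
$$|T_t|^2=\frac1{(2m)^r}\sum_{\lambda\in\Lambda_\pm^r}\Big|\sum_jt_jh_j^r\,\mathbf e\big(j(\lambda_1+\dots+\lambda_r)\big)\Big|^2.$$
Take $t_j=\mathbf e(-j\xi)$. For a tuple counted by $N_r(\xi)$, all phases in the inner sum lie in $[-\pi/4,\pi/4]$. That sum has modulus at least $2^{-1/2}\sum_jh_j^r\ge cm$. Since $|T_t|^2=|T_{\operatorname{Re}t}|^2+|T_{\operatorname{Im}t}|^2$, one of the choices $t_j=\cos2\pi j\xi$ and $t_j=\sin2\pi j\xi$ gives a real tensor $T$ with
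$$|T|^2\ge c\,m^{2-r}N_r(\xi)\ge cm^{-2}. \tag{SI.2}$$
Fix this choice for all $j\in\mathbb Z$. For $\xi=0$ it is $t_j\equiv1$.

**Step 2: the noise.** Let $\varphi$ be the standard normal density. Choose a nonzero smooth $\psi\ge0$, supported on $[-1,1]$, with $|\psi^{(r)}|\le\varphi/2$. For $|t|\le1$, the density $f_t=\varphi+(-1)^rt\psi^{(r)}$ has the standard normal moments below order $r$. Its $r$-th cumulant is $t\,r!\int\psi$.

The increasing map $G_t$ that sends $\varphi$ to $f_t$ is the identity outside $[-1,1]$. Inside, $G_t'\le2\varphi(0)/\varphi(1)<4$. With independent standard normals $g_i,z_i$, define
$$\epsilon_i=\big(G_{t_{i-l}}(g_i)+z_i\big)/\sqrt2.$$
This is a $3$-Lipschitz function of $(g_i,z_i)$ with standard normal moments below order $r$. Its $r$-th cumulant is $\gamma t_{i-l}$, where $\gamma>0$ depends only on $r$. The assertions about the noise follow.

**Step 3: a test polynomial.** Put $X=\sum_j\epsilon_{l+j}a_j$, $Z\sim N(0,AA^\top)$ and $\sigma_j=|A^\top a_j|$. Let $H_k(y;\sigma)=\mathbb E(y+\mathsf i\sigma\zeta)^k$, with $\zeta\sim N(0,1)$, be the Hermite polynomials of variance $\sigma^2$. Define
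$$F(x)=\sum_jt_jH_r(\langle a_j,x\rangle;\sigma_j).$$
For $r\in\{3,4\}$ and a centered variable $Y$ of variance $\sigma^2$, the mean $\mathbb EH_r(Y;\sigma)$ is the $r$-th cumulant of $Y$. Hence
$$\mathbb EF(Z)=0,\qquad \mathbb EF(X)=\gamma\sum_{j,j'}t_jt_{j'}\langle a_j,a_{j'}\rangle^r=\gamma|T|^2. \tag{SI.3}$$
The derivatives of $F$ are
$$\nabla^kF(x)=\frac{r!}{(r-k)!}\sum_jt_jH_{r-k}(\langle a_j,x\rangle;\sigma_j)\,a_j^{\otimes k}.$$
For $1\le k<r$ they have mean zero under both laws, and $\nabla^rF=r!\,T$.

By (SI.1), $X$ and $Z$ are $C$-Lipschitz images of standard Gaussian vectors, so they satisfy a Poincaré inequality with constant $C$. Applying it successively to the entries of $\nabla^{r-1}F,\dots,\nabla F,F$ gives
$$\mathbb E|\nabla F(Z)|^2+\operatorname{Var}F(X)+\operatorname{Var}F(Z)\le C|T|^2. \tag{SI.4}$$
Chebyshev's inequality for the event $\{F>\gamma|T|^2/2\}$, together with (SI.2), proves (b).

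**Step 4: couplings.** Let $\mathcal C=\{x:\max_j|\langle a_j,x\rangle|\le1\}$. On this convex set, $\|\nabla^2F\|_{\rm op}\le C\|A\|_{\rm op}^2\le C$. Gaussian concentration and (SI.1) give, for $c_0$ small,
$$\mathbb P(X\notin\mathcal C)+\mathbb P(Z\notin\mathcal C)\le Cme^{-cm/d}\le Cm^{-10}.$$
Take any coupling and put $D=\|X-Z\|_2$. When both vectors lie in $\mathcal C$, use Taylor's formula at $Z$. Otherwise use Cauchy–Schwarz. With (SI.3) and (SI.4) we obtain
$$\gamma|T|^2\le C|T|D+CD^2+C(|T|^2+|T|)m^{-5}.$$
By (SI.2), the last term is at most $\gamma|T|^2/2$ for $m\ge m_0$. Thus $D\ge c|T|$, and the Wasserstein distance satisfies $W_2(X,Z)\ge c|T|$.

Gelbrich's inequality [10] says that the $W_2$ distance between two laws is at least the distance between the Gaussian laws with the same means and covariances. For any Gaussian $Z^*$ it gives $W_2(Z,Z^*)\le W_2(X,Z^*)$. Hence $W_2(X,Z)\le2W_2(X,Z^*)$, which proves (a). ∎

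*Proof of Proposition 4.5.* The restricted invertibility theorem [17], with parameter $1/2$, gives a set $J$ of $\lfloor|A|^2/(4\|A\|_{\rm op}^2)\rfloor$ columns such that
$$\Big|\sum_{j\in J}x_ja_j\Big|^2\ge\frac{|A|^2}{4(2m+1)}\sum_{j\in J}x_j^2\qquad\text{for all }x.$$
If this set is empty, let $J$ consist of a longest column instead. In both cases $|J|\ge cd$ by (SI.1).

Fix $l\in\mathcal I$. Set $\epsilon_{l+j}=\tanh g_{l+j}$ for $j\in J$, and set all other entries to zero. Then $\hat\epsilon$ also vanishes outside $l+J$. Since $\tanh g_0$ is not Gaussian, every coupling has $\mathbb E(\epsilon_{l+j}-\hat\epsilon_{l+j})^2\ge c$ for $j\in J$. Therefore $\mathcal E^2\ge c(d/m)|J|\ge cd^2/m$. ∎

### SI.3. Preparation for the upper bounds

In this section $r\in\{3,4\}$, Assumption 2.1 holds, and $q=p/r\ge2$. For a tensor $T$ of order $r$ on $\mathbb R^n$, the vector $T[S]\in\mathbb R^n$ is obtained by contracting its last $r-1$ indices with $S$.

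**Lemma SI.2.** There is a random tensor $\Gamma_3$, and for $r=4$ also a random tensor $\Gamma_4$, depending only on $g$, such that
$$\sum_{s_2,\dots,s_r\in\mathbb Z}\max_i\|\Gamma_r(i,i+s_2,\dots,i+s_r)\|_q\le C. \tag{SI.5}$$
Also $M(i,j,k)=\mathbb E\Gamma_3(i,j,k)+\mathbb E\Gamma_3(i,k,j)$. For smooth bounded $\Psi$ on $\mathbb R^n$ with bounded derivatives,
$$\mathbb E[\epsilon\,\Psi(\epsilon)]=\Sigma\,\mathbb E\nabla\Psi(\epsilon)+\mathbb E\,\Gamma_3[\nabla^2\Psi(\epsilon)], \tag{SI.6}$$
and for $r=4$,
$$\mathbb E\,\Gamma_3[\nabla^2\Psi(\epsilon)]=\tfrac12\mathbb E\,M[\nabla^2\Psi(\epsilon)]+\mathbb E\,\Gamma_4[\nabla^3\Psi(\epsilon)]. \tag{SI.7}$$
Here the derivatives of $\Psi$ are taken in its own argument.

*Proof.* Let $g'$ be an independent copy of $g$, and let $\mathbb E'$ integrate over $g'$. For $F\in L^2$ put
$$UF=\int_0^{\pi/2}\mathbb E'\big[F(g\cos\theta+g'\sin\theta)\,g'\big]\,d\theta .$$
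Bessel's and Jensen's inequalities give $\|UF\|_v\le\frac\pi2\|F\|_v$ for $v\ge2$. By Mehler's formula, $U$ is the operator $-DL^{-1}$ of Malliavin calculus. The Gaussian covariance identity [15, Section 2.9] states that
$$\operatorname{cov}(F,G)=\mathbb E\langle UF,\nabla G\rangle$$
when $F$, $G$ and their gradients are square integrable. It extends to all $F\in L^2$ by continuity.

Define $\Gamma_1(i)=\epsilon_i$ and
$$\Gamma_{k+1}(i_1,\dots,i_{k+1})=\langle U\Gamma_k(i_1,\dots,i_k),\nabla\epsilon_{i_{k+1}}\rangle.$$
The chain rule gives
$$\operatorname{cov}\big(\Gamma_k(i_1,\dots,i_k),\Psi(\epsilon)\big)=\sum_j\mathbb E\big[\Gamma_{k+1}(i_1,\dots,i_k,j)\,\partial_j\Psi(\epsilon)\big].$$
Since $\mathbb E\Gamma_2=\Sigma$, two applications prove (SI.6). The same computation is valid for $\Psi(x)=x_jx_k$, because $p\ge4$, and it gives the formula for $M$. A third application and the symmetry of $\nabla^2\Psi$ prove (SI.7).

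For (SI.5), expand $\Gamma_r(i_1,\dots,i_r)$ multilinearly in the pieces $\epsilon_{i_a,k_a}$. By Hölder's inequality and the bound on $U$, the term indexed by $(k_1,\dots,k_r)$ has $L^q$ norm at most $C\prod_a\vartheta_{k_a}$.

If $F$ depends only on certain innovations, then so does $UF$, and the coordinates of $UF$ belonging to other innovations vanish. The term is therefore zero unless each interval $(i_a-k_a,i_a]$, $a\ge2$, meets an earlier one. This forces $|i_a-i_1|\le k_1+\dots+k_r$ for all $a$. The number of lag vectors that remain is at most $C(\sum_ak_a)^{r-1}\le C\prod_ak_a^3$. Summing over $k_1,\dots,k_r$ gives $CB^r$. ∎

We next reduce to a band. Fix $\delta'>0$ and put $K=n^{\delta'}$. Let
$$\Omega=\{\omega\in n^{-1}\mathbb Z/\mathbb Z:\ \operatorname{dist}(\omega,\Lambda_\pm)\le K/m\}.$$
This set is symmetric, and $|\Omega|\le CKdn/m$. Let $\mathcal H\subset\mathbb R^n$ be the space of vectors whose discrete Fourier transform is supported on $\Omega$, and let $P$ be the orthogonal projection onto it.

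Summation by parts, repeated $\nu$ times, gives $|\sum_jw(j/m)\mathbf e(ju)|\le C_\nu m(m|u|_{\mathbb T})^{-\nu}$. By Parseval's identity, each row of $\mathbf V_l\circ(I-P)$ has norm at most $C_\nu\sqrt m\,K^{-\nu}$. Taking $\nu\ge4/\delta'$ gives
$$\|\mathbf V_l\circ(I-P)\|_{\rm op}\le Cn^{-3},\qquad l\in\mathcal I. \tag{SI.8}$$

For a tensor $T$ of order $r$, let $|T|_l$ be the Hilbert–Schmidt norm of the map $S\mapsto\mathbf V_l(T[S])$ on $\mathcal H^{\otimes(r-1)}$. The grid enters the upper bounds through the next lemma.

**Lemma SI.3.** For $l\in\mathcal I$ we have $\big\|\,|\Gamma_r|_l\big\|_q\le CK^{(r-1)/2}\sqrt{R_r/m^{r-2}}$.

*Proof.* First let $T$ be supported on one lag vector, with $T(i,i+s_2,\dots,i+s_r)=\tau_i$. Compute $|T|_l$ in the orthonormal basis $(n^{-1/2}\mathbf e(-j\omega))_j$, $\omega\in\Omega$, of the complexification of $\mathcal H$. The lags contribute only unimodular factors, so
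$$|T|_l^2=\sum_{w\in\{\mathsf h,\mathsf h'\}}\int|Q_w|^2d\mu_r, \tag{SI.9}$$
where
$$Q_w(\xi)=\frac1{\sqrt m}\sum_{|j|\le m}\tau_{l+j}w(j/m)\mathbf e(-j\xi),\qquad \mu_r=\frac1{n^{r-1}}\sum_{k=1}^d\ \sum_{\omega_2,\dots,\omega_r\in\Omega}\delta_{\eta_k+\omega_2+\dots+\omega_r}.$$

Let $J$ be an arc of length $1/m$. Assign to each $\omega_a$ a point $\lambda_a\in\Lambda_\pm$ within distance $K/m$. If $\eta_k+\sum_a\omega_a\in J$, then $\eta_k+\sum_a\lambda_a$ lies in a fixed arc of length at most $CK/m$. There are thus at most $CKR_r$ choices of $(k,\lambda_2,\dots,\lambda_r)$. Given these, each of $\omega_2,\dots,\omega_{r-1}$ has at most $CKn/m$ values, and $\omega_r$ then has at most $Cn/m$. Hence
$$\mu_r(J)\le CK^{r-1}R_r\,m^{1-r}.$$
Lemma SI.1 yields
$$|T|_l^2\le CK^{r-1}\frac{R_r}{m^{r-2}}\cdot\frac1m\sum_{|j|\le m}\tau_{l+j}^2 .$$
Split $\Gamma_r$ according to the lag vector and apply this bound to each realization. Minkowski's inequality, with $q\ge2$, and (SI.5) finish the proof. ∎

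To construct the coupling, first take $\epsilon$ and $\hat\epsilon$ independent. For $0\le\theta\le\pi/2$ put
$$X_\theta=P(\epsilon\cos\theta+\hat\epsilon\sin\theta),\qquad u_\theta=\mathbb E[-\epsilon\sin\theta+\hat\epsilon\cos\theta\mid X_\theta].$$
The $L^q$ norms of $\epsilon$, $\hat\epsilon$ and $u_\theta$ are at most $C\sqrt n$.

**Lemma SI.4.** There is a single coupling of $\epsilon$ and $\hat\epsilon$ such that, for all $l\in\mathcal I$,
$$\|\mathbf V_l(\epsilon)-\mathbf V_l(\hat\epsilon)\|_q\le\int_0^{\pi/2}\|\mathbf V_l(u_\theta)\|_q\,d\theta+Cn^{-2}.$$

*Proof.* Write $Pu_\theta=b_\theta(X_\theta)$ with $b$ jointly Borel. For $\phi\in C_c^\infty(\mathcal H)$,
$$\frac{d}{d\theta}\mathbb E\phi(X_\theta)=\mathbb E\langle\nabla\phi(X_\theta),b_\theta(X_\theta)\rangle.$$
So the laws of $X_\theta$ form a weakly continuous solution of the continuity equation, with square integrable velocity $b$. For such a solution, the superposition principle [1, Theorem 8.2.1] provides a random absolutely continuous curve $Y$ with $Y_\theta\overset{d}{=}X_\theta$ for all $\theta$, and $\dot Y_\theta=b_\theta(Y_\theta)$ almost everywhere. By Minkowski's inequality,
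$$\|\mathbf V_l(Y_0-Y_{\pi/2})\|_q\le\int_0^{\pi/2}\|\mathbf V_l(Pu_\theta)\|_q\,d\theta.$$
Using conditional distributions, extend $Y_0$ and $Y_{\pi/2}$ to copies of $\epsilon$ and $\hat\epsilon$ with these projections. By (SI.8), removing $P$ on both sides costs at most $Cn^{-2}$. ∎

**Lemma SI.5.** Let $X=W+\sigma\zeta$, where $\sigma>0$ and $W$ takes values in $\mathcal H$. Let $T$ be a random tensor of order $k+1\le4$ with entries in $L^q$. Suppose $\zeta$ is standard Gaussian on $\mathcal H$ and independent of $(W,T)$. Then there is a random vector $\Xi$ with $\|\Xi\|_q\le C\sigma^{-k}\big\|\,|T|_l\big\|_q$ and
$$\mathbb E\,\mathbf V_l\big(T[\nabla^k\phi(X)]\big)=\mathbb E[\Xi\,\phi(X)]\qquad\text{for all }\phi\in C_c^\infty(\mathcal H).$$

*Proof.* Integrating by parts $k$ times in $\zeta$ gives the identity with $\Xi=\sigma^{-k}\mathbf V_l(T[\mathrm{He}_k(\zeta)])$, where $\mathrm{He}_k$ is the Hermite tensor of order $k$. Orthogonality gives $\mathbb E[|\Xi|^2\mid T]\le k!\,\sigma^{-2k}|T|_l^2$. By hypercontractivity, the conditional $L^q$ norm is at most $(q-1)^{k/2}$ times the conditional $L^2$ norm. ∎

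### SI.4. Proof of Theorem 4.2

Take $r=3$, $q=p/3$, and $\hat\epsilon$ independent of $g$. Let $\phi\in C_c^\infty(\mathcal H)$. Gaussian integration by parts gives
$$\mathbb E[\hat\epsilon\,\phi(X_\theta)]=\sin\theta\ \Sigma\,\mathbb E\nabla\phi(X_\theta).$$
Applying (SI.6) conditionally on $\hat\epsilon$ gives
$$\mathbb E[\epsilon\,\phi(X_\theta)]=\cos\theta\ \Sigma\,\mathbb E\nabla\phi(X_\theta)+\cos^2\theta\ \mathbb E\,\Gamma_3[\nabla^2\phi(X_\theta)].$$
The covariance terms cancel in $u_\theta$, leaving
$$\mathbb E[u_\theta\,\phi(X_\theta)]=-\sin\theta\cos^2\theta\ \mathbb E\,\Gamma_3[\nabla^2\phi(X_\theta)]. \tag{SI.10}$$

By Assumption 2.2, we can realize $\hat\epsilon$ as a sum of independent $N(0,\kappa I)$ and $N(0,\Sigma-\kappa I)$ vectors. Lemma SI.5 therefore applies with $\sigma=\sqrt\kappa\sin\theta$, $k=2$ and $T=\Gamma_3$. Since $\phi$ is arbitrary,
$$\mathbf V_l(u_\theta)=-\sin\theta\cos^2\theta\ \mathbb E[\Xi\mid X_\theta].$$
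Jensen's inequality and Lemma SI.3 give
$$\|\mathbf V_l(u_\theta)\|_q\le\frac{CK}{\sin\theta}\sqrt{R_3/m}.$$
For $\theta\le n^{-3}$ we use instead $\|\mathbf V_l(u_\theta)\|_q\le C\sqrt d\,\|u_\theta\|_q\le Cn$.

Since $\sqrt{R_3/m}\ge1/n$, the coupling of Lemma SI.4 satisfies
$$\max_{l\in\mathcal I}\|\mathbf V_l(\epsilon)-\mathbf V_l(\hat\epsilon)\|_q\le CK\log n\,\sqrt{R_3/m}.$$
Moving the maximum inside the norm costs a factor of at most $n^{1/q}=n^{3/p}$. The choice $\delta'=\delta/2$ completes the proof. ∎

### SI.5. Proof of Theorem 4.3

Take $r=4$ and $q=p/4$. Let $\Gamma_3,\Gamma_4$ be the tensors of $\epsilon'$, whose third moment tensor is also $M$. Write $\hat\epsilon=\hat\epsilon'+\sqrt\kappa\,\hat z$, where $\hat\epsilon'$ is the Gaussian companion of $\epsilon'$, $\hat z\sim N(0,I)$, and $g,z,\hat\epsilon',\hat z$ are independent. Then
$$X_\theta=P(\epsilon'\cos\theta+\hat\epsilon'\sin\theta)+\sqrt\kappa\,\zeta,\qquad \zeta=P(z\cos\theta+\hat z\sin\theta).$$
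The vector $-z\sin\theta+\hat z\cos\theta$ is centered and independent of $X_\theta$, so it does not contribute to $u_\theta$. The derivation of (SI.10), applied to $\epsilon'$ and followed by (SI.7), gives
$$\mathbb E[u_\theta\,\phi(X_\theta)]=-\tfrac12\sin\theta\cos^2\theta\ \mathbb E\,M[\nabla^2\phi(X_\theta)]-\sin\theta\cos^3\theta\ \mathbb E\,\Gamma_4[\nabla^3\phi(X_\theta)].$$
Lemma SI.5 applies to both terms with $\sigma=\sqrt\kappa$. Together with Lemma SI.3 it gives, uniformly in $\theta$,
$$\|\mathbf V_l(u_\theta)\|_q\le C|M|_l+CK^{3/2}\sqrt{R_4}/m. \tag{SI.11}$$

It remains to bound $|M|_l$. Fix lags $s,t$, put $\tau_i=M(i,i+s,i+t)$, and let $v_{s,t}=\sum_i|\tau_{i+1}-\tau_i|$. Since $\tau$ has finite support, $\max_i|\tau_i|\le v_{s,t}$. We use (SI.9) for tensors of order three.

Because $\Lambda\subset[1/5,3/10]$, the measure $\mu_3$ is supported on $\{|\xi|_{\mathbb T}\ge1/10-2K/m\}$. If $K\le m/40$, summation by parts gives $|Q_w|\le Cm^{-1/2}v_{s,t}$ on this set. If $K>m/40$, the trivial bound gives $|Q_w|\le C\sqrt m\,v_{s,t}\le CKm^{-1/2}v_{s,t}$.

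The total mass of $\mu_3$ is $d(|\Omega|/n)^2\le CK^2d^3/m^2$. Summing over the lags and using (1), we obtain
$$|M|_l\le CK^2(d/m)^{3/2}\le CK^2\sqrt{R_4}/m,$$
since $d\le m$ and $R_4\ge4d^2$.

Insert this into (SI.11) and apply Lemma SI.4, noting that $\sqrt{R_4}/m\ge1/n$. The maximum over $l$ costs a factor of at most $n^{4/p}$. The choice $\delta'=\delta/2$ completes the proof. ∎
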